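\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumerate}
\usepackage{algorithm,algpseudocode}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{defn}{Definition}
\DeclareMathOperator{\diag}{diag}
\newcommand{\one}{\mathbf{1}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bxi}{\boldsymbol{\xi}}

\begin{document}

\title{Sharp Worst-Case Bounds for QR Factorization\\ with Deviation Maximization Pivoting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we determine the worst-case behaviour of QRDM, the block pivoted QR factorization of Dessole and Marcuzzi. We replace their recursive estimate of the smallest singular value of $R_{11}$ with non-recursive bounds on $R_{11}$, $R_{22}$ and $R_{11}^{-1}R_{12}$, whose constants depend only on the dimension, the block sizes and the pivoting thresholds $\tau,\delta$, and we construct matching examples. As $\delta\to0$, the worst loss of accuracy at rank $r$ grows exponentially in $r$ with base exactly $\max\{2,(1+\sqrt{1+\tau^{-2}})^{1/2}\}$. We also find the exact base when the condition number is subexponential. It exceeds one for every $\tau<1$, even on matrices with orthonormal rows, while for standard column pivoting it equals one. Finally, we give a guarantee for the variant of QRDM used in practice.
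\end{abstract}

\section{Introduction}

The QR factorization with column pivoting (QRP) of Businger and Golub \cite{BG} is the usual inexpensive substitute for the SVD when a numerical rank is needed. If $A$ has $n$ columns and $R_{11}$ is the leading block of order $r$ of the triangular factor, the quality of the pivots is measured by the \emph{loss}
\[
\loss_r=\frac{\sigma_r(A)}{\sigma_{\min}(R_{11})}\ge1 .
\]
Column exchanges make the loss polynomial in $r$ and $n$, see Gu and Eisenstat \cite{GE} and Damle et al.\ \cite{DGTY}. For QRP it can be exponential \cite{Kah}. An inequality of Faddeev, Kublanovskaya and Faddeeva, see \cite[Ch.~6]{LH}, gives $\loss_r^2\le(n-r+1)(4^r+6r-1)/9$, and the companion bound on the trailing block has the factor $2^r\sqrt{n-r}$ \cite[Thm.~7.2]{GE}. Sharp estimates for QRP were obtained by Higham \cite{Hig} and Engler \cite{Eng}. More recently, Chen et al.\ \cite{CLHD} showed that QRP admits no polynomial bound even on matrices with orthonormal rows, on which a different greedy rule does admit one \cite{Dam}. Gilles \cite{Gil} bounded the residual of approximately greedy pivoting by a geometric mean of singular values.

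Block strategies choose several pivots at once in order to use matrix--matrix operations. For tournament pivoting, Demmel et al.\ \cite{DGGX} proved bounds that are exponential in the number of blocks. Dessole and Marcuzzi \cite{DM} proposed Deviation Maximization, which takes columns whose norms are within a factor $\tau$ of the largest and whose pairwise cosines are below $\delta$ in modulus. Their main theorem on the resulting algorithm, QRDM, bounds the loss after a step in terms of $\sigma_1(A)$ and of the smallest singular value before that step. When iterated, it picks up one condition number per block. We know of no later worst-case analysis of QRDM.

In this paper we first improve that one-step estimate, and then remove both the recursion and the dependence on $\sigma_1(A)$ (Theorem \ref{thm:main}). For prescribed block sizes not exceeding $1/\delta$, our constants for $R_{22}$ and $R_{11}^{-1}R_{12}$ are the best possible. So is the constant for $R_{11}$ if the last block has one column, and it is asymptotically optimal as $n\to\infty$ otherwise (Theorem \ref{thm:opt}). For $\delta\le\tau^2/n$, which meets the requirement of \cite{DM} on every input, we obtain the following exact bases of exponential growth of the worst loss as $r\to\infty$, where $\kappa=\sigma_1(A)/\sigma_r(A)$.
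\begin{center}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{l|c|c}
 & QRP & QRDM\\ \hline
all matrices & $2$ & $\max\{2,(1+\sqrt{1+\tau^{-2}})^{1/2}\}$\\
$\log(n\kappa)=o(r)$ & $1$ & $\max_{k\ge1}\,(1+(k-1)(\tau^{-2}-1))^{1/(2k)}$
\end{tabular}
\end{center}
For $\tau=0.15$ the last column reads $2.78$ and $2.58$. By comparison, the classical back substitution argument for QRP, applied to QRDM column by column, gives at best the base $1+1/\tau\approx7.67$.

Section \ref{sec:blocks} describes the blocks that Deviation Maximization can select. In Section \ref{sec:bounds} we recall the bound of \cite{DM}, prove the main result and show its optimality. Section \ref{sec:kappa} studies the role of the condition number, and Section \ref{sec:impl} treats the implemented variant. Concluding remarks are in Section \ref{sec:concl}, and two auxiliary inequalities are proved in the Appendix.

\subsection{Notation}
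Matrices are real, $A$ has size $m\times n$, and arithmetic is exact. We write $\mathbb{I}$, $\mathbb{O}$ and $\one$ for the identity, the zero matrix and the vector of ones. The symbol $\Vert\cdot\Vert$ stands for the Euclidean or spectral norm, and $\Vert\cdot\Vert_F$ for the Frobenius norm. Singular values are numbered in non-increasing order. Moduli of vectors and inequalities between vectors are meant entrywise. Throughout, $0<\tau\le1$ and $0\le\delta<1$.

\section{Blocks selected by Deviation Maximization}\label{sec:blocks}

Let us recall the selection rule of \cite{DM}, which is given in Algorithm \ref{alg:DM}.
\begin{algorithm}[h]
\caption{Deviation Maximization \cite{DM}}\label{alg:DM}
\begin{algorithmic}[1]
\State select a column of largest norm $\rho$
\State call \emph{candidates} the other columns of norm at least $\tau\rho$
\For{each candidate in turn}
\State select it if all its cosines with the selected columns have modulus $<\delta$
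\EndFor
\end{algorithmic}
\end{algorithm}

Our upper bounds hold for any scanning order and any way of breaking ties. In the examples, ties go to the leftmost column, and candidates are scanned from left to right unless we state otherwise.

\begin{defn}
A matrix $U$ with $k$ columns is an \textbf{admissible block} if $U^TU=D\Theta D$, where $D=\diag(d_1,\dots,d_k)$ with $d_1=1$ and $\tau\le d_j\le1$, and $\Theta$ has unit diagonal and $|\theta_{ij}|<\delta$ for $i\ne j$. Its \textbf{gap} is $\gamma=\min_i(1-\sum_{j\ne i}|\theta_{ij}|)$.
\end{defn}

The selected columns, divided by $\rho$, form an admissible block. We compare such blocks with the extreme configuration in which all columns but the first have norm $\tau$ and all cosines equal $-\delta$. For $(k-1)\delta<1$, set
\[
G_k(\delta)=D_k\big((1+\delta)\mathbb{I}-\delta\one\one^T\big)D_k,\qquad D_k=\diag(1,\tau,\dots,\tau).
\]
This matrix is positive definite, and we denote by $E_k$ the ellipsoid $\{\bp:\bp^TG_k(\delta)\bp\le1\}$. The off-diagonal entries of $G_k(\delta)$ are nonpositive, so $\bp\in E_k$ implies $|\bp|\in E_k$. Hence $\beta_k:=\max_{\bp\in E_k}\Vert\bp\Vert_1$ satisfies
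\begin{equation}\label{eq:beta}
\beta_k^2=\one^TG_k(\delta)^{-1}\one=\frac1{1+\delta}\left(1+\frac{k-1}{\tau^2}+\frac{\delta\,(1+(k-1)/\tau)^2}{1-(k-1)\delta}\right),
\end{equation}
by the Sherman--Morrison formula, and the maximum is attained at $G_k(\delta)^{-1}\one/\beta_k\ge\mathbf 0$. In particular,
\[
\beta_1=1,\qquad \beta_2^2=\frac{1+2\delta/\tau+1/\tau^{2}}{1-\delta^2}.
\]

\begin{lem}\label{lem:block}
Let $U$ be an admissible block with $k$ columns and gap $\gamma$, and let $\Vert U\bp\Vert\le1$.
\begin{enumerate}[(a)]
\item If $\gamma>0$, then $\Vert D\bp\Vert^2\le1/\gamma$, $\Vert\bp\Vert^2\le1/(\tau^2\gamma)$ and $\Vert\bp\Vert_1^2\le(1+(k-1)\tau^{-2})/\gamma$.
\item If $(k-1)\delta<1$, then $|\bp|\le\bp'$ for some $\bp'\in E_k$.
\end{enumerate}
\end{lem}
\begin{proof}
By Gershgorin's theorem the eigenvalues of $\Theta$ are at least $\gamma$, which gives the first inequality in (a). The other two follow from $d_1=1$, $d_j\ge\tau$ and the Cauchy--Schwarz inequality. For (b), set $\bw=D|\bp|$ and $\bp'=D_k^{-1}\bw\ge|\bp|$. Then
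\[
1\ge\Vert U\bp\Vert^2\ge\Vert\bw\Vert^2-\delta\sum_{i\ne j}w_iw_j=(\bp')^TG_k(\delta)\bp'.\qedhere
\]
\end{proof}

The next result will ensure that, in our examples, Algorithm \ref{alg:DM} rejects the columns that we want it to reject.

\begin{lem}\label{lem:reject}
Let $0\le\delta'<\delta$ and $k\delta\le1$, and let $C$ have $k$ nonzero columns with pairwise cosines $-\delta'$. Then every nonzero vector in the range of $C$ has a cosine of modulus larger than $\delta$ with some column of $C$.
\end{lem}
\begin{proof}
This is clear for $k=1$. For $k\ge2$, the cosine matrix $\Theta$ of $C$ has smallest eigenvalue $\gamma'=1-(k-1)\delta'>\delta\ge k\delta^2$. The vector $\mathbf c$ of the $k$ cosines in question satisfies $1=\mathbf c^T\Theta^{-1}\mathbf c\le k\Vert\mathbf c\Vert_\infty^2/\gamma'$, so $\Vert\mathbf c\Vert_\infty>\delta$.
\end{proof}

\section{Rank-revealing bounds}\label{sec:bounds}

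After $s$ steps, QRDM has computed a partial factorization
\[
A\Pi^{(s)}=Q^{(s)}R^{(s)},\qquad R^{(s)}=\begin{pmatrix}R_{11}^{(s)}&R_{12}^{(s)}\\ \mathbb{O}&R_{22}^{(s)}\end{pmatrix},
\]
with $R_{11}^{(s)}$ upper triangular of order $n_s$, starting from $n_0=0$ and $R_{22}^{(0)}=A$. Step $t$ applies Algorithm \ref{alg:DM} to $R_{22}^{(t-1)}$, whose largest column norm we denote by $\rho_t$ and assume positive. The $k_t=n_t-n_{t-1}$ selected columns are moved to the front and reduced to a triangular block $\rho_tU_t$. Thus $U_t$ is admissible, and we denote its gap by $\gamma_t$. Notice that $\rho_1\ge\rho_2\ge\cdots$, and that $\delta=0$ gives QRP.

The leading columns of an admissible block form an admissible block, whose gap is no smaller. We may therefore cut the last block short in all upper bounds, so that every order $r$ is of the form $n_s$. By interlacing and by comparison with the Frobenius norm,
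\begin{equation}\label{eq:rho}
\sigma_{n_s}(A)\le\sigma_{k_s}\big(R_{22}^{(s-1)}\big)\le\rho_s\sqrt{\frac{n-n_{s-1}}{k_s}} .
\end{equation}

\subsection{The one-step bound}
Set $\bar\sigma^{(s)}=\sigma_{\min}(R_{11}^{(s)})$. We begin with the known result, which is modelled on an estimate of Chandrasekaran and Ipsen \cite{CI} for QRP.

\begin{thm}[{\cite[Thm.~2]{DM}}]\label{thm:old}
Let $s\ge1$, $n_{s+1}<n$, $k=k_{s+1}$ and $\gamma=\gamma_{s+1}>1-\tau^2$. Then
\[
\bar\sigma^{(s+1)}\ge\sigma_{n_{s+1}}(A)\,\frac{\bar\sigma^{(s)}}{\sigma_1(A)}\,\frac{\sqrt{\gamma+\tau^2-1}}{k^2n_s\sqrt{2(n-n_{s+1})n_{s+1}}}.
\]
\end{thm}

Most of the dimensional factors can be removed.

\begin{thm}\label{thm:step}
Let $s\ge1$, $k=k_{s+1}$ and $\gamma=\gamma_{s+1}>0$. Then
\[
\bar\sigma^{(s+1)}\ge\sigma_{n_{s+1}}(A)\,\frac{\bar\sigma^{(s)}}{\sigma_1(A)}\,\tau\sqrt{\frac{\gamma k}{n-n_s}}.
\]
\end{thm}
\begin{proof}
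A right singular vector for $\bar\sigma^{(s+1)}$ lies in a plane spanned by unit vectors $(\bx_1,\mathbf 0)$ and $(\mathbf 0,\bx_2)$, with $\bx_2\in\mathbb{R}^k$. On this plane $R_{11}^{(s+1)}$ multiplies areas by at most $\bar\sigma^{(s+1)}\sigma_1(A)$. By block triangularity and Lemma \ref{lem:block}(a), the images of the two vectors span an area of at least
\[
\Vert R_{11}^{(s)}\bx_1\Vert\,\Vert\rho_{s+1}U_{s+1}\bx_2\Vert\ge\bar\sigma^{(s)}\rho_{s+1}\tau\sqrt\gamma .
\]
We conclude by \eqref{eq:rho}.
\end{proof}

Since $\tau^2\gamma\ge\gamma+\tau^2-1$ and $n-n_s\le2k(n-n_{s+1})$ for $n_{s+1}<n$, this improves Theorem \ref{thm:old} by a factor of at least $k^2n_s\sqrt{n_{s+1}}$, under a weaker hypothesis. However, $\bar\sigma^{(s)}/\sigma_1(A)$ can be arbitrarily small. To remove this ratio we treat all the steps together.

\subsection{Worst-case bounds for the whole factorization}
Define $V_0=0$ and
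\begin{equation}\label{eq:VW}
\begin{aligned}
V_t&=\max_{\bp\in E_{k_t}}\big\{\Vert\bp\Vert^2+V_{t-1}(1+\Vert\bp\Vert_1)^2\big\},\\
W_t&=\max_{\bp\in E_{k_t}}\big\{\Vert\bp\Vert^2+V_{t-1}\Vert\bp\Vert_1^2\big\}.
\end{aligned}
\end{equation}
These numbers depend only on $\tau$, $\delta$ and $k_1,\dots,k_t$. The main result rests on the following lemma. Its proof is a back substitution in which each block of unknowns is divided by the norm of the part of the right-hand side used so far. With this normalization the right-hand side adds nothing to the growth.

\begin{lem}\label{lem:master}
Let $v_0=0$, and let $v_1,\dots,v_s$ satisfy $v_t\ge\Vert\bp\Vert^2+v_{t-1}(1+\Vert\bp\Vert_1)^2$ whenever $\Vert U_t\bp\Vert\le1$. Let $\bx\in\mathbb{R}^n$, and let $\bz$ consist of its last $n-n_s$ entries. Then
\begin{align}
\Vert\bx\Vert^2\,\Vert R_{22}^{(s)}\bz\Vert^2&\le\Vert R^{(s)}\bx\Vert^2\big(\Vert\bz\Vert^2+v_s\Vert\bz\Vert_1^2\big),\label{eq:master}\\
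\Vert(R_{11}^{(s)})^{-1}R_{12}^{(s)}\bz\Vert^2&\le v_s\Vert\bz\Vert_1^2.\label{eq:master2}
\end{align}
\end{lem}
\begin{proof}
Let us first consider vectors $\bxi_1,\dots,\bxi_{s+1}$, with $\bxi_{s+1}\ne\mathbf 0$, such that
\begin{equation}\label{eq:chain}
\Vert U_t\bxi_t\Vert\le L_t:=\sum_{l>t}\Vert\bxi_l\Vert_1,\qquad1\le t\le s.
\end{equation}
Set $\bp_t=\bxi_t/L_t$, so that $L_{t-1}=(1+\Vert\bp_t\Vert_1)L_t$. Induction on $t$ gives
\begin{equation}\label{eq:induct}
\sum_{l\le t}\Vert\bxi_l\Vert^2\le L_t^2\Vert\bp_t\Vert^2+v_{t-1}L_{t-1}^2\le v_tL_t^2 .
\end{equation}

Now partition $\bx=(\bx_1,\dots,\bx_{s+1})$ according to the blocks, with $\bx_{s+1}=\bz$, and partition $\by=R^{(s)}\bx$ likewise. Set $h_t=\Vert(\by_t,\dots,\by_{s+1})\Vert$ and write $\by_t=\rho_tU_t\bx_t+\bw_t$. The vector $(\bw_t,\by_{t+1},\dots,\by_{s+1})$ is a combination, with coefficients $\bx_{t+1},\dots,\bx_{s+1}$, of columns of $R^{(s)}$ restricted to the block rows $t,\dots,s+1$. Up to an orthogonal transformation these are columns of $R_{22}^{(t-1)}$. Therefore
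\begin{equation}\label{eq:tail}
\big(\Vert\bw_t\Vert^2+h_{t+1}^2\big)^{1/2}\le\rho_t\sum_{l>t}\Vert\bx_l\Vert_1 .
\end{equation}

To prove \eqref{eq:master} we may assume that $h_{s+1}=\Vert R_{22}^{(s)}\bz\Vert>0$. Take $\bxi_t=\bx_t/h_t$. Since $h_t$ is non-increasing in $t$, the right-hand side of \eqref{eq:tail} is at most $\rho_th_{t+1}L_t$. By the Cauchy--Schwarz inequality,
\begin{align*}
h_{t+1}\rho_t\Vert U_t\bx_t\Vert&\le\Vert\by_t\Vert h_{t+1}+h_{t+1}\Vert\bw_t\Vert\\
&\le\big(\Vert\by_t\Vert^2+h_{t+1}^2\big)^{1/2}\big(h_{t+1}^2+\Vert\bw_t\Vert^2\big)^{1/2}\le h_t\,\rho_th_{t+1}L_t .
\end{align*}
This is \eqref{eq:chain}. Hence \eqref{eq:induct} yields
\[
\Vert\bx\Vert^2\le h_1^2\sum_{t\le s+1}\Vert\bxi_t\Vert^2\le\frac{h_1^2}{h_{s+1}^2}\big(v_s\Vert\bz\Vert_1^2+\Vert\bz\Vert^2\big),
\]
which is \eqref{eq:master}.

For \eqref{eq:master2}, take $\bz\ne\mathbf 0$ and $\bx=(-(R_{11}^{(s)})^{-1}R_{12}^{(s)}\bz,\bz)$. Then $\by_t=\mathbf 0$ for $t\le s$, so \eqref{eq:tail} gives \eqref{eq:chain} with $\bxi_t=\bx_t$, and \eqref{eq:induct} applies again.
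\end{proof}

\begin{thm}\label{thm:main}
Consider $s$ steps of QRDM with $(k_t-1)\delta<1$ for all $t\le s$. Set $r=n_s$, $b=k_s$ and $R_{ij}=R_{ij}^{(s)}$. Then
\begin{align}
\sigma_{\min}(R_{11})&\ge\sigma_r(A)\sqrt{\frac{b}{(n-r+b)W_s}},\label{eq:R11}\\
\sigma_j(R_{22})&\le\sigma_{r+j}(A)\sqrt{1+(n-r)V_s},\qquad1\le j\le\min(m,n)-r,\label{eq:R22}\\
\Vert R_{11}^{-1}R_{12}\Vert_F&\le\sqrt{(n-r)V_s}.\label{eq:R12}
\end{align}
Moreover, for any block pivoting such that $\Vert\bp\Vert_1\le\mu_t\Vert U_t\bp\Vert$ for all $\bp$ and $t$, these inequalities hold with $V_s$ and $W_s$ replaced by $\prod_{t\le s}(1+\mu_t)^2-1$ and $\mu_s^2\prod_{t<s}(1+\mu_t)^2$. In particular,
\begin{equation}\label{eq:product}
\loss_r\le\sqrt{\frac{n-r+b}{b}}\;\mu_s\prod_{t<s}(1+\mu_t).
\end{equation}
For QRDM one can take $\mu_t=\beta_{k_t}$ if $(k_t-1)\delta<1$, and $\mu_t=\sqrt{(1+(k_t-1)\tau^{-2})/\gamma_t}$ whenever $\gamma_t>0$.
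\end{thm}
\begin{proof}
By Lemma \ref{lem:block}(b), we can take $v_t=V_t$ in Lemma \ref{lem:master}, and
\begin{equation}\label{eq:last}
\Vert\bp\Vert^2+v_{s-1}\Vert\bp\Vert_1^2\le W_s\Vert U_s\bp\Vert^2\qquad\text{for all }\bp\in\mathbb{R}^b.
\end{equation}
Apply \eqref{eq:master} after $s-1$ steps to a vector supported on the $r$ selected columns. Call $\bx\in\mathbb{R}^r$ its restriction to these columns and $\bp$ the last $b$ entries of $\bx$. We get
\[
\Vert\bx\Vert^2\rho_s^2\Vert U_s\bp\Vert^2\le\Vert R_{11}\bx\Vert^2\,W_s\Vert U_s\bp\Vert^2 .
\]
The vectors with $\bp\ne\mathbf 0$ are dense, so $\sigma_{\min}(R_{11})\ge\rho_s/\sqrt{W_s}$, and \eqref{eq:R11} follows from \eqref{eq:rho}.

Next, let $\bx$ range over the subspace of dimension $r+j$ in which $\bz$ belongs to the span of the first $j$ right singular vectors of $R_{22}$. Since $\Vert\bz\Vert_1^2\le(n-r)\Vert\bz\Vert^2$, inequality \eqref{eq:master} gives
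\[
\sigma_j(R_{22})^2\Vert\bx\Vert^2\le(1+(n-r)V_s)\Vert R^{(s)}\bx\Vert^2
\]
for $\bz\ne\mathbf 0$, and by continuity on the whole subspace. The Courant--Fischer theorem yields \eqref{eq:R22}. Applying \eqref{eq:master2} to the coordinate vectors yields \eqref{eq:R12}.

For the second statement, take $v_t=\prod_{l\le t}(1+\mu_l)^2-1$. Then $v_t\ge\mu_t^2+v_{t-1}(1+\mu_t)^2$, so Lemma \ref{lem:master}, whose proof does not use the selection rule, applies. Also \eqref{eq:last} holds with $\mu_s^2(1+v_{s-1})$ in place of $W_s$, and the rest of the argument is unchanged. The two choices of $\mu_t$ come from Lemma \ref{lem:block}.
\end{proof}

Thus \eqref{eq:product} applies to every run whose blocks satisfy the hypothesis of Theorem \ref{thm:old}, and it involves no condition number. It also shows that large blocks help. If all blocks have $64$ columns and gap at least $1/2$, and $\tau=0.15$, the bound grows by a factor below $1.08$ per column.

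\subsection{Optimality of the constants}
The extremal matrices are block analogues of the strongly graded Kahan matrices \cite{Kah,Hig}.

\begin{thm}\label{thm:opt}
Let $\delta>0$, let $k_1,\dots,k_s$ satisfy $k_t\delta\le1$, and let $n>r=n_s$ and $b=k_s$. Consider the matrices with $n$ columns on which QRDM produces these block sizes. On this class, the constants in \eqref{eq:R22}, with $j=1$, and in \eqref{eq:R12} are the best possible. The constant in \eqref{eq:R11} is the best possible if $b=1$, and it is within a factor $\sqrt{1+b/(n-r)}$ of the best possible whenever $n-r\ge b$.
\end{thm}
\begin{proof}
\emph{The construction.} Let $\bp_t$ attain $V_t$ in \eqref{eq:VW}. We may take $\bp_t\ge\mathbf 0$, and necessarily $\bp_t^TG_{k_t}(\delta)\bp_t=1$. Fix $0<\eta<1$, let $\hat U_t$ be the upper triangular Cholesky factor of $G_{k_t}(\eta\delta)$, and set
\[
\hat\bp_t=\eta\,\bp_t/\Vert\hat U_t\bp_t\Vert,\qquad\bu_t=\hat U_t\hat\bp_t .
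\]
Then $\Vert\bu_t\Vert=\eta$, and $\hat\bp_t\to\bp_t$ as $\eta\to1$. Given $q\le s$, a matrix $Z$ with $N=n-n_q$ columns and $\ba\in\{0,\pm1\}^N$, define
\[
A=\diag(\epsilon\mathbb{I},\dots,\epsilon^{q+1}\mathbb{I})
\begin{pmatrix}
\hat U_1&-\bu_1\one^T&\cdots&-\bu_1\one^T&-\bu_1\ba^T\\
&\hat U_2&\cdots&-\bu_2\one^T&-\bu_2\ba^T\\
&&\ddots&\vdots&\vdots\\
&&&\hat U_q&-\bu_q\ba^T\\
&&&&Z
\end{pmatrix}.
\]
We claim that, for small $\epsilon>0$, step $t\le q$ selects exactly the $t$-th block of columns. If the earlier steps did so, the trailing matrix consists of the block rows and columns from $t$ on. Divide it by $\epsilon^t$. Its first $k_t$ columns have norms $1,\tau,\dots,\tau$ and cosines $-\eta\delta$. As $\epsilon\to0$, each other column tends to $\mathbf 0$ or to $\pm(\bu_t,\mathbf 0)$, so it has norm less than one. Hence the first $k_t$ columns are selected. Each other column is either not a candidate or is rejected by Lemma \ref{lem:reject}. This proves the claim.

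Define $\bff=(\bff_1,\dots,\bff_q)\ge\mathbf 0$ backwards by $\bff_t=(1+\sum_{l>t}\Vert\bff_l\Vert_1)\hat\bp_t$. Then
\begin{equation}\label{eq:null}
A\begin{pmatrix}(\ba^T\bz)\bff\\ \bz\end{pmatrix}=\epsilon^{q+1}\begin{pmatrix}\mathbf 0\\ Z\bz\end{pmatrix}\qquad\text{for all }\bz\in\mathbb{R}^N.
\end{equation}
In the limit $\eta\to1$, the induction \eqref{eq:induct} with $\bxi_t=\bff_t$, $\bxi_{q+1}=1$ and $v_t=V_t$ holds with equality, so $\Vert\bff\Vert^2\to V_q$. In each case below we take $\epsilon$ small for a given $\eta$, and then let $\eta\to1$.

\emph{Bounds \eqref{eq:R22} and \eqref{eq:R12}.} Take $q=s$, $Z=\one^T$ and $\ba=\one$. By \eqref{eq:null}, $R_{11}^{-1}R_{12}=-\bff\one^T$, whose norm tends to $\sqrt{NV_s}$. The row space of $A$ consists of all vectors whose last $N$ entries are equal, so it contains $(N\bff,\one)$. Therefore
\[
\sigma_{r+1}(A)\le\frac{\epsilon^{s+1}N}{\sqrt{N+N^2\Vert\bff\Vert^2}}=\frac{\Vert R_{22}\Vert}{\sqrt{1+N\Vert\bff\Vert^2}} .
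\]

\emph{Bound \eqref{eq:R11} with $b=1$.} Take $q=s-1$, $Z=\one^T$ and $\ba=(1,-1,0,\dots,0)^T$. Step $s$ selects only the first column of $Z$, and \eqref{eq:null} gives $\sigma_{\min}(R_{11})\le\epsilon^s(1+\Vert\bff\Vert^2)^{-1/2}$. The last row of $A$ is orthogonal to the other rows, whose singular values are at least a constant times $\epsilon^{s-1}$. Hence $\sigma_r(A)=\epsilon^s\sqrt{n-r+1}$ and
\begin{equation}\label{eq:lower}
\loss_r^2\ge(n-r+1)(1+\Vert\bff\Vert^2).
\end{equation}
The last factor tends to $1+V_{s-1}=W_s$.

\emph{Bound \eqref{eq:R11} with $n-r\ge b$.} By the Schur--Horn theorem there is a $b\times(n-r)$ matrix $H$ with unit columns and $HH^T=\frac{n-r}{b}\mathbb{I}$. Take $q=s-1$, $Z=(\hat U_s\ H)$, and let $\ba$ consist of $b$ ones followed by zeros. By Lemma \ref{lem:reject}, step $s$ selects exactly the columns of $\hat U_s$. Deleting these columns from $A$ leaves $\diag(R_{11}^{(s-1)},\epsilon^sH)$, so $\sigma_r(A)\ge\epsilon^s\sqrt{(n-r)/b}$. If $\bp\ge\mathbf 0$ attains $W_s$, then \eqref{eq:null} with $\bz=(\bp,\mathbf 0)$ gives
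\[
\loss_r^2\ge\frac{n-r}{b}\cdot\frac{\Vert\bp\Vert^2+\Vert\bff\Vert^2\Vert\bp\Vert_1^2}{\Vert\hat U_s\bp\Vert^2}\longrightarrow\frac{n-r}{b}\,W_s.\qedhere
\]
\end{proof}

When all blocks have one column the pivots are those of QRP, and $V_t=1+4V_{t-1}$. Theorems \ref{thm:main} and \ref{thm:opt} then read as follows.

\begin{cor}\label{cor:qrp}
For QRP and $r<n$, the following bounds hold with the best possible constants:
\begin{gather*}
\loss_r^2\le(n-r+1)\frac{4^{r-1}+2}{3},\qquad
\Vert R_{11}^{-1}R_{12}\Vert_F^2\le(n-r)\frac{4^r-1}{3},\\
\Vert R_{22}\Vert^2\le\Big(1+(n-r)\frac{4^r-1}{3}\Big)\sigma_{r+1}(A)^2 .
\end{gather*}
\end{cor}

The bound on $R_{11}^{-1}R_{12}$ is due to Higham \cite{Hig}. The other two sharpen the constants of \cite{LH,GE} quoted in the Introduction. They may overlap with the analysis of Engler \cite{Eng}, and we claim no priority for this scalar case.

Let us now maximize over the block sizes.

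\begin{cor}\label{cor:rate}
Let $0<\delta\le1/2$ and $\Lambda=\max\{2,\sqrt{1+\beta_2}\}$. If $k_t\delta\le1$ for all $t$, then
\[
\loss_r\le\sqrt{n-r+1}\;\Lambda^r .
\]
For all $n>r\ge2$ there is a matrix on which the blocks have at most two columns and $\loss_r\ge\frac13\sqrt{n-r+1}\,\Lambda^{r-2}$. If $\delta<\tau/2$, this example works for every scanning order.
\end{cor}
\begin{proof}
The upper bound follows from \eqref{eq:product} and from $1+\beta_k\le\Lambda^k$, which is Lemma \ref{lem:rate} in the Appendix.

For the example take $k_s=1$. If $\Lambda=2$, let the other blocks have size one. Otherwise let them have size two, with at most one exception of size one. In both cases $P:=\prod_{t<s}(1+\beta_{k_t})\ge\Lambda^{r-2}$. Repeat the construction leading to \eqref{eq:lower} with $\bp_t=G_{k_t}(\delta)^{-1}\one/\beta_{k_t}$. As $\eta\to1$,
\[
\Vert\bff_1\Vert_1\to P\beta_{k_1}/(1+\beta_{k_1})\ge P/2,
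\]
so eventually $\Vert\bff\Vert\ge\Vert\bff_1\Vert_1/\sqrt2\ge P/3$.

The cosine between $\bu_t$ and the first column of $\hat U_t$ tends to $1/\beta_{k_t}$. If $\delta<\tau/2$, then $\delta^2\beta_2^2<(2\delta^2+1/4)/(1-\delta^2)<1$. The first pivot of each block then suffices to reject all candidates outside the block, whatever the order.
\end{proof}

The choice $\delta\le\tau^2/n$ guarantees $k_t\delta\le1$ and $\gamma_t>1-\tau^2$ on every matrix with $n$ columns, so for this choice Corollary \ref{cor:rate} is unconditional. Solving $\beta_2\le3$, we see that QRDM has the same base as QRP if and only if
\[
\tau\ge\frac1{\sqrt{8(1-\delta^2)}-\delta},
\]
a threshold that tends to $1/\sqrt8$ as $\delta\to0$.

\section{Dependence on the condition number}\label{sec:kappa}

The examples above are strongly graded. We now ask what is gained when $\kappa=\sigma_1(A)/\sigma_r(A)$ is moderate, where again $r=n_s$. The tool is a diagonal scaling that removes the grading while keeping the columns short.

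\begin{lem}\label{lem:scale}
For any block pivoting and any $\lambda>0$, let $P=\diag(\rho_1\mathbb{I},\dots,\rho_s\mathbb{I})$ and $M=P^{-1-\lambda}R_{11}^{(s)}P^\lambda$. Then $M$ has diagonal blocks $U_1,\dots,U_s$, its columns have squared norm at most $1+1/\lambda$, and
\begin{equation}\label{eq:scale}
\loss_r\le\sqrt n\,(\sqrt n\,\kappa)^\lambda\Vert M^{-1}\Vert .
\end{equation}
\end{lem}
\begin{proof}
The statement on the diagonal blocks is clear. Fix a column of $R_{11}^{(s)}$ in block $t$, and let $\nu_l\le\rho_l^2$ be the squared norm of its part in the block rows $l,\dots,t$, with $\nu_{t+1}=0$. For $l\le t$ and $\nu\in[\nu_{l+1},\nu_l]$ we have $\rho_l^2\ge\max(\nu,\rho_t^2)$. The corresponding column of $M$ thus has squared norm
\[
\rho_t^{2\lambda}\sum_{l\le t}\frac{\nu_l-\nu_{l+1}}{\rho_l^{2+2\lambda}}\le\rho_t^{2\lambda}\int_0^\infty\frac{d\nu}{\max(\nu,\rho_t^2)^{1+\lambda}}=1+\frac1\lambda .
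\]
Moreover, $\rho_s\Vert(R_{11}^{(s)})^{-1}\Vert\le(\rho_1/\rho_s)^\lambda\Vert M^{-1}\Vert$. This gives \eqref{eq:scale}, since $\rho_1\le\sigma_1(A)$ and $\sigma_r(A)\le\sqrt n\,\rho_s$ by \eqref{eq:rho}.
\end{proof}

\begin{thm}\label{thm:kappa}
If $\gamma=\min_{t\le s}\gamma_t>0$, then QRDM satisfies
\[
\loss_r\le\frac{\sqrt{ns}}{\tau\sqrt\gamma}\,\exp\sqrt{\frac{2r\log(\sqrt n\,\kappa)}{\gamma}}\;\prod_{t\le s}\sqrt{g_t},\qquad g_t=1+\frac{(k_t-1)(\tau^{-2}-1)}{\gamma_t}.
\]
\end{thm}
\begin{proof}
We use block inversion, as in the proof of Theorem \ref{thm:old} in \cite{DM}, but on the scaled matrix. Let $M_t$ be the leading submatrix of $M$ of order $n_t$, and let $B_t$ be the part of $M_t$ above $U_t$. The first block row of $M_t^{-1}$ is $M_{t-1}^{-1}(\mathbb{I}\ \ {-B_tU_t^{-1}})$, hence
\[
\Vert M_t^{-1}\Vert^2\le\Vert M_{t-1}^{-1}\Vert^2\big(1+\Vert B_tU_t^{-1}\Vert^2\big)+\frac1{\tau^2\gamma}.
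\]
Let $D=\diag(d_j)$ contain the column norms of $U_t$. By Lemmas \ref{lem:block}(a) and \ref{lem:scale},
\[
\Vert B_tU_t^{-1}\Vert^2\le\frac{\Vert B_tD^{-1}\Vert_F^2}{\gamma_t}\le\frac1{\gamma_t}\sum_j\frac{1+1/\lambda-d_j^2}{d_j^2}\le(g_t-1)\Big(1+\frac1\lambda\Big)+\frac{k_t}{\lambda\gamma_t}.
\]
Since $k_t/\gamma_t\ge1$, it follows that $1+\Vert B_tU_t^{-1}\Vert^2\le g_t(1+k_t/(\lambda\gamma_t))$. Therefore
\[
\Vert M^{-1}\Vert^2\le\frac{s}{\tau^2\gamma}\,e^{r/(\lambda\gamma)}\prod_{t\le s}g_t .
\]
Insert this in \eqref{eq:scale} and take the infimum over $\lambda>0$.
\end{proof}

For QRP we can take $\tau=\gamma=g_t=1$, and the loss is subexponential as soon as $\log(n\kappa)=o(r)$. For QRDM the product of the $g_t$ remains, and the next result shows that it cannot be removed.

\begin{thm}\label{thm:orth}
Fix $\tau<1$, let $0<\delta\le\tau^2/n$, and set
\[
\Lambda_0=\max_{k\ge1}\big(1+(k-1)(\tau^{-2}-1)\big)^{1/(2k)}\ge\tau^{-1/2}>1 .
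\]
\begin{enumerate}[(a)]
\item If $r\to\infty$ and $\log(n\kappa)=o(r)$, then $\loss_r\le(\Lambda_0+o(1))^r$.
\item There are integers $k,N$ and a constant $c>0$, depending only on $\tau$, with the following property. For every multiple $r$ of $k$ and $n=Nr$, some $r\times n$ matrix with orthonormal rows has $\loss_r\ge c\Lambda_0^r$ for every scanning order.
\end{enumerate}
\end{thm}
\begin{proof}
(a) We have $\gamma_t\ge1-(k_t-1)\delta>1-\tau^2$, so $g_t\le1+k_t\tau^{-2}$. Thus $g_t^{1/(2k_t)}\le\Lambda_0$ when $k_t$ exceeds a constant depending on $\tau$. For the remaining blocks $\gamma_t\to1$ uniformly, because $\delta\le1/r$. Hence $\prod_t\sqrt{g_t}\le(\Lambda_0+o(1))^r$, and the other factors in Theorem \ref{thm:kappa} are $e^{o(r)}$.

(b) Let $k\ge2$ attain $\Lambda_0$, and set $s=r/k$, $\zeta=1-\delta^2$ and
\[
g=1+(k-1)(\tau^{-2}-1),\qquad\phi_j=\sqrt{(1-\tau^2)(g-1)}\;g^{-j/2}.
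\]
Then $\sum_{j\ge1}\phi_j^2=1-\tau^2$ and $\zeta^s\ge1-s\delta^2\ge1/2$. Let $R$ be the upper triangular matrix of order $r$ with the $k\times k$ blocks
\[
\zeta^t\begin{pmatrix}1&\mathbf 0^T\\ \mathbf 0&\tau\mathbb{I}\end{pmatrix}
\quad\text{and}\quad
\begin{pmatrix}\delta\zeta^t&\delta\zeta^t\one^T\\ \mathbf 0&-\zeta^l\phi_{l-t}\one\one^T/\sqrt{k-1}\end{pmatrix}
\]
in positions $(t,t)$ and $(t,l)$, $l>t$, respectively. Its absolute row and column sums, and hence $\Vert R\Vert$, are at most $C=2+\sqrt{k-1}\sum_{j\ge1}\phi_j$. Choose an integer $N>1+4C^2/\tau^2$, and set
\[
Y=\Big(\frac{C^2\mathbb{I}-RR^T}{N-1}\Big)^{1/2},\qquad A=(R\ Y\ \cdots\ Y),
\]
with $N-1$ copies of $Y$. Then $A/C$ has orthonormal rows, and the factor $C$ affects neither the pivots nor the loss.

Let us check by induction that step $t$ selects the $t$-th block of $R$. In the trailing matrix, the columns of this block are orthogonal, with norms $\zeta^t,\tau\zeta^t,\dots,\tau\zeta^t$. A column of a block $l>t$ has squared norm at most
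\[
\delta^2\sum_{j=t}^{l-1}\zeta^{2j}+\zeta^{2l}<\zeta^{2t},
\]
because $\delta^2<1-\zeta^2$. Its first entry is $\delta\zeta^t$, so its cosine with the first pivot exceeds $\delta$ and it is never selected. The columns of $Y$ have norm less than $\tau/2\le\tau\zeta^t$ and are not candidates. Hence $\loss_r=C\Vert R^{-1}\Vert$.

Delete the first row and column of every block of $R$. What remains is $F\Delta$, where $\Delta=\diag(\zeta\mathbb{I},\dots,\zeta^s\mathbb{I})$ and $F$ is block Toeplitz. The deleted columns vanish in the retained rows, so $(F\Delta)^{-1}$ is a submatrix of $R^{-1}$, and $\Vert R^{-1}\Vert\ge\Vert F^{-1}\Vert$. On vectors that are constant within each block, $F$ acts as the triangular Toeplitz matrix of order $s$ with symbol
\[
\tau-\sqrt{k-1}\sum_{j\ge1}\phi_jz^j=\tau\,\frac{1-\sqrt g\,z}{1-z/\sqrt g}.
\]
The coefficient of $z^{s-1}$ in the reciprocal series is at least $(1-1/g)g^{(s-1)/2}$, and it is an entry of the inverse of that Toeplitz matrix. Since $g^{s/2}=\Lambda_0^r$, the result follows.
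\end{proof}

\begin{rem}
The example uses a small $\delta$, as the theory in \cite{DM} prescribes. In general, a column that is not selected is either short or correlated with a pivot, so $\rho_{t+1}\le\vartheta\rho_t$ with $\vartheta=\max\{\tau,\sqrt{1-\delta^2}\}$. If $\vartheta<1$, it follows that $s\le1+\log(\sqrt n\,\kappa)/\log(1/\vartheta)$. For fixed $\tau<1$ and $\delta>0$, on runs whose gaps stay above a positive constant, \eqref{eq:product} therefore gives the quasi-polynomial bound $\loss_r\le(n\kappa)^{O(\log 2r)}$.
\end{rem}

\section{The implemented variant}\label{sec:impl}

The experiments in \cite{DM} use $\tau=0.15$ and $\delta=0.9$, with at most $k_{DM}$ candidates per step, typically $64$. The gaps may then be negative, and Theorem \ref{thm:old} does not apply. As a safeguard, the variant QRDM2 closes a block as soon as the residual norm of its next column falls below $\tau\rho_t$. We assume that this test is applied to every column of the block, so that
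\begin{equation}\label{eq:break}
|[U_t]_{11}|=1,\qquad|[U_t]_{jj}|\ge\tau\quad\text{for all }j.
\end{equation}
This property alone yields a guarantee. As in \cite{Gil}, the threshold enters through a determinant.

\begin{thm}\label{thm:impl}
Any block pivoting that satisfies \eqref{eq:break} has, for $r=n_s$,
\[
\loss_r\le\sqrt n\;\tau^{-(r-s)}\min\Big\{\prod_{t\le s}\big(1+\sqrt{ek_t}\big),\ \sqrt e\,\exp\sqrt{2r\log(\sqrt n\,\kappa)}\Big\}.
\]
Conversely, let $\tau<1$, $\delta\ge1/\sqrt2$ and $2\le r\le k_{DM}$. There is an $r\times2r$ matrix with $\kappa\le2\sqrt{r+1}/\tau$ on which QRDM2 selects a single block of $r$ columns and $\loss_r\ge\tau^{3-r}/\sqrt{2r}$.
\end{thm}
\begin{proof}
The columns of $U_t$ have norm at most one, and $|\det U_t|\ge\tau^{k_t-1}$. By Lemma \ref{lem:det} in the Appendix we can take $\mu_t=\sqrt{ek_t}\,\tau^{1-k_t}$ in \eqref{eq:product}, which gives the first bound. The same lemma, applied to the matrix $M$ of Lemma \ref{lem:scale}, gives $\Vert M^{-1}\Vert\le\sqrt e\,e^{r/(2\lambda)}\tau^{s-r}$. Taking the infimum over $\lambda$ in \eqref{eq:scale} gives the second bound.

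For the example, let $c=\sqrt{1-\tau^2}$, let $X_2$ be the identity of order two, and define
\[
\bz_j=X_j^{-T}\one,\qquad X_{j+1}=\begin{pmatrix}X_j&-c\,\bz_j/\Vert\bz_j\Vert\\ \mathbf 0^T&\tau\end{pmatrix}.
\]
Then $\bz_{j+1}=(\bz_j,(1+c\Vert\bz_j\Vert)/\tau)$, so $\Vert\bz_{j+1}\Vert\ge\Vert\bz_j\Vert/\tau$ and $\Vert X_r^{-1}\Vert\ge\sqrt{2/r}\,\tau^{2-r}$. All columns of $X_r$ have norm one. For $j\ge2$, the cosine of column $j+1$ with each earlier column is $-c/\Vert\bz_j\Vert$, whose modulus is below $1/\sqrt2$.

On $A=(X_r\ \ \frac\tau2\mathbb{I})$ the algorithm therefore selects all of $X_r$, the safeguard never intervenes, and the other columns are not candidates. Finally, $\sigma_r(A)\ge\tau/2$ and $\sigma_1(A)^2\le r+1$.
\end{proof}

With the parameters of \cite{DM} and $r=24$, this is a $24\times48$ matrix with $\kappa<67$ and $\loss_r>10^{16}$, although all diagonal entries of $R_{11}$ have modulus between $0.15$ and $1$. By Corollary \ref{cor:qrp}, the loss of QRP is below $3\cdot10^7$ on every matrix of that size. The example is unchanged if the candidates are sorted by norm, provided that equal norms keep their order.

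\section{Conclusions}\label{sec:concl}

We have replaced the recursive estimate of \cite{DM} with bounds that involve no condition number, and we have shown that they describe the true worst case of QRDM. For small $\delta$, the algorithm has the same exponential base as QRP on general matrices precisely when $\tau$ is at least about $1/\sqrt8$. On well-conditioned matrices its worst case is exponentially worse for every fixed $\tau<1$.

Some questions remain open. The exact constants of Theorem \ref{thm:opt} are attained with left-to-right scanning, and for other orders we have determined only the growth rates. We do not know the base when $\log\kappa$ is proportional to $r$. For QRDM2, the power of $\tau$ has been shown to be essentially necessary only within one block. Rounding errors have not been considered.

\appendix
\section{Auxiliary results}

\subsection{About block sizes}
The following inequality says that blocks of one or two columns are the worst.

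\begin{lem}\label{lem:rate}
If $k\delta\le1$, then $1+\beta_k\le\Lambda^k$, where $\Lambda=\max\{2,\sqrt{1+\beta_2}\}$.
\end{lem}
\begin{proof}
The cases $k=1,2$ hold by definition. Set $\omega=1/\tau$, and notice that $\beta_2^2\ge1+\omega^2$.

Let $k\ge4$. The smallest eigenvalue of $(1+\delta)\mathbb{I}-\delta\one\one^T$ is $1-(k-1)\delta\ge1/k$. Hence
\[
\beta_k^2\le k\big(1+(k-1)\omega^2\big)\le k(k-1)\beta_2^2\le4^{k-2}\beta_2^2,
\]
and $1+\beta_k\le2^{k-2}(1+\beta_2)\le\Lambda^k$.

Let $k=3$. By the Neumann series, the entries of $G_3(\delta)^{-1}$ increase with $\delta$. Evaluating \eqref{eq:beta} at $\delta=1/3$, we get
\[
\beta_3^2\le\tfrac32+3\omega+\tfrac92\omega^2\le\tfrac{49}9(1+\omega^2),
\]
where the last inequality holds because $17\omega^2-54\omega+71$ has no real root. Thus $\beta_3\le\frac73\beta_2\le\frac73(\Lambda^2-1)\le\Lambda^3-1$, since $\Lambda\ge2$.
\end{proof}

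\subsection{About determinants}
We include the proof of a known estimate, see \cite{HP}.

\begin{lem}\label{lem:det}
If $X$ is nonsingular of order $k$ and its columns have norm at most $c$, then $\Vert X^{-1}\Vert\le\sqrt e\,c^{k-1}/|\det X|$.
\end{lem}
\begin{proof}
The case $k=1$ is trivial. For $k\ge2$, the arithmetic--geometric mean inequality gives
\[
\Vert X^{-1}\Vert^2(\det X)^2=\prod_{i<k}\sigma_i(X)^2\le\Big(\frac{kc^2}{k-1}\Big)^{k-1}\le e\,c^{2(k-1)}.\qedhere
\]
\end{proof}

\end{document}
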